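\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vo}{\boldsymbol{o}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\cnn}{N_{\textup{CNN}}}
\newcommand{\layeralg}{\textup{LW}_{\textup{CNN}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

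\title{An Elementary Optimization and Generalization Analysis\\ for Max-Pooling Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-pooling lets a convolutional network find a pattern wherever it occurs in the input. Brutzkus and Globerson proved that, on a pattern detection task in dimension $d$, layerwise gradient descent drives the training loss of such a network to zero and reaches test error $O(\sqrt{d/m})$ from $m$ samples, however wide the network is. Their proof rests on the implicit bias theorem for logistic regression and on a Rademacher margin bound. Here we give a short, self-contained proof that invokes neither. The analysis of the output layer follows from the inequality that characterizes the shortest vector in a convex set. The same proof allows fewer channels and any learning rate in the output layer, and it improves the error to $O(d/m)$ at fixed confidence.
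\end{abstract}

\section{Introduction}
\label{sec:intro}

Convolutional neural networks (CNNs) with max-pooling have a non-convex training loss, and wide ones can fit arbitrary labels on very large samples. It is therefore not evident that gradient descent should find a good classifier. \citet{bg21} proved that it does for a task in which one discriminative pattern is hidden among spurious ones. Their sample complexity is linear in the filter dimension $d$, even though the VC dimension can be exponential in $d$.

Their proof first shows that the trained filters make the data separable with a large margin. It then calls on two substantial results. The theorem of \citet{soudry18} identifies the limiting direction of the output layer, and a bound based on Rademacher complexity \citep{bm02} controls the test error of that direction. This leads to the following question:

\textit{Can the guarantee for max-pooling networks be proved briefly and from first principles?}

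In this work we show that it can. The only probabilistic inequalities we need are those of Chernoff and Markov. Our contributions are these:
\begin{enumerate}
\item \textbf{Optimization by a perceptron argument:} Let $\vv$ be the shortest vector in the convex hull of the signed training features. By expanding one squared norm, we show that the output layer tends to infinity in the direction of $\vv$. No smoothness estimate, descent lemma or analysis of support vectors is involved.
\item \textbf{Generalization from the same inequality:} The optimality condition for $\vv$ also shows that deleting a sample moves $\vv$ very little on average. This gives the classical leave-one-out bound in a few lines, and removes the need for uniform convergence.
\item \textbf{A stronger guarantee:} The restriction on the second learning rate disappears, $16d^2$ channels suffice in place of $8d^3$, and the test error is $O(d/m)$.
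\end{enumerate}

\section{Related Work}
\label{sec:related}

The result we reprove is Theorem 5.1 of \citet{bg21}, and theirs is the only earlier proof we know of. The idea of following ``lucky'' filters and building a separator from them is due to them. Parts 1 and 2 of our proof are a condensed version of that argument. We use equally many lucky filters from each class, so an upper bound on their number is not needed. The main simplification is in Part 3.

Convergence of logistic regression to the maximum margin direction was proved by \citet{soudry18}, and by other methods in \citet{jt18} and \citet{jdst20}. These proofs need a step size small enough for the loss to decrease. \citet{wbl23} allow every constant step size and, as we do, deduce convergence of the loss from the behavior of the iterates. However, they assume that the support vectors span the data and have positive dual variables. Our Lemma~\ref{lem:direction} has neither restriction. Its proof is closest to that of \citet{jdst20}, who compare the iterate with a multiple of the limiting direction in the manner of the perceptron analysis \citep{novikoff62}. We choose the multiple to be the accumulated weight of the gradient steps, which makes the comparison telescope. The view of a normalized gradient as a point in the convex hull of the data is central to \citet{jt21}, and the description of the support vector machine (SVM) by nearest points of convex hulls is classical \citep{bb00}.

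The leave-one-out bound for the hard-margin SVM goes back to \citet{vc74}. \citet{rr26} give a short proof by Lagrangian duality. Lemma~\ref{lem:loo} is this known bound with an extra factor of $2$, and we prove it without duality. A sharp high-probability version, with a longer proof, was obtained by \citet{hk26}.

\section{Preliminaries}
\label{sec:prelim}

The setting is that of \citet{bg21}.

\paragraph{\underline{Data Generating Distribution:}}
Fix orthonormal patterns $\vo_1,\dots,\vo_l\in\reals^d$, where $3\le l\le d$. The discriminative patterns of the two classes are $\vc_{+1}=\vo_1$ and $\vc_{-1}=\vo_2$, and the other patterns are spurious. To draw $(\vx,y)\sim\cD$, choose $y\in\{\pm1\}$ uniformly. Then form $\vx=(\vx[1],\dots,\vx[n])\in\reals^{nd}$ by putting $\vc_y$ in one random position and random spurious patterns in all others. The law of these last choices plays no role. Note that $\cD$ has finite support.

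\paragraph{\underline{CNN Architecture:}}
The network has filters $W=(\vw_1,\dots,\vw_k)$ in $\reals^d$ and output weights $\va\in\reals^k$. It computes
\[
\cnn[W,\va](\vx)=\va\cdot\vz_W(\vx),\qquad
\vz_W(\vx)_i=\max\{0,\,\vw_i\cdot\vx[1],\dots,\vw_i\cdot\vx[n]\}.
\]
Its test error is $\err(W,\va)=\prob_{(\vx,y)\sim\cD}\left(\sign\cnn[W,\va](\vx)\ne y\right)$, with $\sign 0=-1$.

\paragraph{\underline{CNN Training Algorithm:}}
An IID sample of size $m\ge2$ is split into $S_1$ and $S_2$, of sizes $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$. Let $\cL_j(W,\va)$ be the average of $\ell(y\cnn[W,\va](\vx))$ over $S_j$, where $\ell(s)=\log(1+e^{-s})$. We write
\[
\phi(s)=-\ell'(s)=\frac1{1+e^s}.
\]
The algorithm $\layeralg$ draws each $\vw_i^{(0)}$ uniformly from the sphere of radius $r$ and each $a_i^{(0)}$ uniformly from $\{\pm1\}$, all independently. It first takes $T_1$ gradient steps on $\cL_1$ with respect to $W$:
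\begin{equation}
\label{eq:first}
\vw_i^{(t+1)}=\vw_i^{(t)}+\frac{\eta_1}{m_1}\sum_{(\vx,y)\in S_1}a_i^{(0)}y\,
\phi\big(y\cnn[W^{(t)},\va^{(0)}](\vx)\big)\,\vp_i^{(t)}(\vx).
\end{equation}
Here $\vp_i^{(t)}(\vx)$ is a pattern of $\vx$ whose inner product with $\vw_i^{(t)}$ is largest, or $0$ if no such inner product is positive. The algorithm then freezes $W^{(T_1)}$ and takes $T_2$ gradient steps on $\cL_2$ with respect to $\va$. With $\vz=\vz_{W^{(T_1)}}$, these are
\begin{equation}
\label{eq:second}
\va^{(t+1)}=\va^{(t)}+\frac{\eta_2}{m_2}\sum_{j=1}^{m_2}\phi(\va^{(t)}\cdot\vu_j)\,\vu_j,
\end{equation}
where $\vu_1,\dots,\vu_{m_2}$ are the signed features $y\vz(\vx)$ of the samples in $S_2$.

\paragraph{\underline{Two Standard Facts:}}
By the Chernoff bound, a binomial variable $X$ with mean $\mu$ satisfies $\prob(X\le\mu/2)\le e^{-\mu/8}$. Also, a nonempty compact convex set $K\subset\reals^k$ has a unique shortest vector $\vv$, and
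\begin{equation}
\label{eq:shortest}
\vv\cdot(\vu-\vv)\ge0\qquad\text{for all }\vu\in K.
\end{equation}
Indeed, the left side is the derivative of $\frac12\|\vv+s(\vu-\vv)\|^2$ at $s=0$.

\section{Generalization Analysis of Gradient Descent}
\label{sec:main}

We now state and prove the guarantee for $\layeralg$.

\begin{thm}
\label{thm:main}
Run $\layeralg$ with $k\ge16d^2$, $T_1\ge1$, $0<\eta_1\le\frac1{4k(T_1+1)}$, $0<r\le\frac{\eta_1}{200}$ and any $\eta_2>0$. For every $\delta\in(0,1)$, both of the following hold with probability at least $(1-\delta)(1-2e^{-d}-2e^{-m/32})$:
\begin{enumerate}
\item[(1)] $\lim_{T_2\to\infty}\cL_2\big(W^{(T_1)},\va^{(T_2)}\big)=0$.
\item[(2)] For all sufficiently large $T_2$,
\[
\err\big(W^{(T_1)},\va^{(T_2)}\big)\le\min\left\{1,\frac{3600\,d}{\delta m}\right\}\le\frac{60}{\sqrt\delta}\sqrt{\frac dm}.
\]
\end{enumerate}
\end{thm}

This contains Theorem 5.1 of \citet{bg21}. That theorem assumes $\eta_2<8k$ and $k>8d^3$, and $8d^3>16d^2$ because $d\ge3$. It has the smaller confidence $(1-\delta)(1-4e^{-d}-4e^{-m/36})$, and its error bound is $O(\sqrt{d/m})$ with the dependence on $\delta$ suppressed.

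We add one remark on the form of (2). The original statement bounds the limit of the test error as $T_2\to\infty$, and its proof takes this to be the error of the limiting classifier. Our proof bounds that error as well. If no point in the support of $\cD$ lies exactly on the limiting decision boundary, the test errors are eventually equal to it. Otherwise, neither proof shows that they converge, and we read the limit as an upper limit. Statement (2) covers both cases.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are three parts. In the first, we find many filters that respond to the right pattern at initialization. In the second, we show that training strengthens these filters, so that the convex hull of the signed features stays away from the origin. In the third, we show that the output layer follows the shortest vector in the hull of the training features, and that this vector generalizes. The four lemmas are proved in full in the appendix.

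\medskip
\noindent\underline{\textbf{Part 1: Counting Lucky Filters}:}

Say that a vector $\vw$ \emph{detects} the label $y$ if
\[
\vw\cdot\vc_y>\max\{0,\,\vw\cdot\vo_3,\dots,\vw\cdot\vo_l\}.
\]
Filter $i$ is \emph{lucky for $y$} if $a_i^{(0)}=y$ and $\vw_i^{(0)}$ detects $y$.

\begin{lem}
\label{lem:init}
With probability at least $1-2e^{-d}-2e^{-m/32}$, each label has at least $\frac k{4d}$ lucky filters and at least $\frac{m_1}4$ samples in $S_1$.
\end{lem}

This is the Chernoff bound applied four times (Appendix~\ref{app:init}). From now on we fix an initialization and a sample $S_1$ for which this event holds. The feature map $\vz$ is then fixed, and $S_2$ is still an IID sample from $\cD$.

\medskip
\noindent\underline{\textbf{Part 2: The Learned Features}:}

Let $U$ be the convex hull of the vectors $y\vz(\vx)$, over all $(\vx,y)$ in the support of $\cD$.

\begin{lem}
\label{lem:margin}
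There are $\gamma,R>0$ with $R^2/\gamma^2\le900d$ such that $\gamma\le\|\vu\|\le R$ for all $\vu\in U$.
\end{lem}

The reason is that a filter which is lucky for $y$ gains along $\vc_y$ at every step, and never gains along another pattern (Appendix~\ref{app:margin}).

\medskip
\noindent\underline{\textbf{Part 3: The Output Layer and the Shortest Vector}:}

Let $\vv$ be the shortest vector in $K=\conv\{\vu_1,\dots,\vu_{m_2}\}\subseteq U$, and let
\[
\epsilon=\prob_{(\vx,y)\sim\cD}\big(y\,\vv\cdot\vz(\vx)\le0\big)
\]
be its test error, with ties counted as mistakes.

\begin{lem}
\label{lem:direction}
There are numbers $H_t\to\infty$ such that $\va^{(t)}/H_t\to\vv$.
\end{lem}

\begin{lem}
\label{lem:loo}
The expectation of $\epsilon$ over $S_2$ is at most $\frac{2R^2}{\gamma^2(m_2+1)}$.
\end{lem}

Both lemmas are derived from Eq.~\ref{eq:shortest}, in Appendices~\ref{app:direction} and~\ref{app:loo}.

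By Lemma~\ref{lem:direction}, $\va^{(t)}\cdot\vu\to\infty$ whenever $\vv\cdot\vu>0$. This applies to every $\vu_j$, since $\vv\cdot\vu_j\ge\|\vv\|^2\ge\gamma^2$ by Eq.~\ref{eq:shortest}. Hence (1) holds. Likewise, every $(\vx,y)$ with $y\,\vv\cdot\vz(\vx)>0$ is classified correctly from some time on. As $\cD$ has finite support, the test error is at most $\epsilon$ for all large $T_2$.

Since $m_2+1\ge m/2$, Lemmas~\ref{lem:margin} and~\ref{lem:loo} give $\mathbb{E}\,\epsilon\le3600d/m$. By Markov's inequality, $\epsilon\le3600d/(\delta m)$ with probability at least $1-\delta$ over $S_2$. This gives (2), because $\min\{1,s\}\le\sqrt s$ for $s\ge0$. Multiplying by the probability in Lemma~\ref{lem:init} completes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We have given a self-contained proof that layerwise gradient descent learns the pattern detection task. The architecture and the distribution are used only to bound the ratio $R/\gamma$. Part 3 therefore applies to any fixed features for which this ratio is controlled, and it would be interesting to control it for overlapping filters or non-orthogonal patterns.

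We used Markov's inequality because it suffices for the theorem. A logarithmic dependence on $\delta$ is available at the price of a citation. The vector $\vv/\|\vv\|^2$ is the hard-margin SVM solution: it satisfies the constraints $\va\cdot\vu_j\ge1$, and any $\va$ that satisfies them has $\va\cdot\vv\ge1$, hence $\|\va\|\ge1/\|\vv\|$. Thus any SVM bound can replace Lemma~\ref{lem:loo}, including the one used by \citet{bg21}. For example, Theorem 2.1 of \citet{hk26} bounds the error of the SVM on $M$ samples of norm at most $R$ and margin at least $\gamma$ by $648(R^2/\gamma^2+\log\frac1\delta)/M$, with probability at least $1-\delta$ and with ties counted as mistakes. This turns the bound in (2) into $O\big((d+\log\frac1\delta)/m\big)$.

\appendix

\section{Proof of Lemma~\ref{lem:init}}
\label{app:init}

The $l-1$ inner products of $\vw_i^{(0)}$ with $\vc_y,\vo_3,\dots,\vo_l$ are almost surely distinct and nonzero, and their joint law is invariant under permutations and sign changes. Since $2^{l-1}\ge l$, filter $i$ is lucky for $y$ with probability
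\[
\frac12\cdot\frac{1-2^{1-l}}{l-1}\ge\frac1{2l}\ge\frac1{2d}.
\]
By the Chernoff bound, fewer than $k/(4d)$ filters are lucky for $y$ with probability at most $e^{-k/(16d)}\le e^{-d}$. Similarly, fewer than $m_1/4$ samples of $S_1$ have label $y$ with probability at most $e^{-m_1/16}\le e^{-m/32}$. Take a union bound over these events for both labels. \qed

\section{Proof of Lemma~\ref{lem:margin}}
\label{app:margin}

Put $\tau=\eta_1T_1$, so that $r\le\tau/200$. A step of Eq.~\ref{eq:first} moves a filter by at most $\eta_1$, so all filters have norm at most $\tau+r$ throughout training. This has two consequences. First, $\|\vu\|\le R:=\sqrt k\,(\tau+r)$ on $U$. Second, the network outputs in Eq.~\ref{eq:first} are at most $k(\tau+r)\le k\eta_1(T_1+1)\le\frac14$ in absolute value, so every factor $\phi$ there is at least $\phi(\frac14)>\frac25$.

Let filter $i$ be lucky for $y$, and suppose that $\vw_i^{(t)}$ detects $y$. In Eq.~\ref{eq:first}, each sample with label $y$ adds a positive multiple of $\vc_y$. Each sample with label $-y$ subtracts a nonnegative multiple of some other pattern. So the inner product with $\vc_y$ grows by at least $\eta_1\cdot\frac14\cdot\frac25=\frac{\eta_1}{10}$, and no inner product with another pattern grows. In particular, $\vw_i^{(t+1)}$ again detects $y$. By induction this describes all $T_1$ steps. Hence, on the support of $\cD$,
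\[
\vz(\vx)_i\ge\frac\tau{10}\ \text{ if $\vx$ has label $y$},\qquad
\vz(\vx)_i\le r\ \text{ if $\vx$ has label $-y$}.
\]

Choose $q=\lceil k/(4d)\rceil$ lucky filters for each label. Let $\vs\in\reals^k$ agree with $\va^{(0)}$ on these $2q$ coordinates and vanish elsewhere. Then $\vs\cdot\vu\ge q(\tau/10-r)$ for every $\vu=y\vz(\vx)$, and therefore for every $\vu\in U$. As $\|\vs\|=\sqrt{2q}$, we get $\|\vu\|\ge\gamma:=\sqrt{q/2}\,(\tau/10-r)$ on $U$. Finally,
\[
\frac{R^2}{\gamma^2}=\frac{2k}q\left(\frac{\tau+r}{\tau/10-r}\right)^2\le8d\left(\frac{201}{19}\right)^2<900d,
\]
as required. \qed

\section{Proof of Lemma~\ref{lem:direction}}
\label{app:direction}

Write Eq.~\ref{eq:second} as $\va^{(t+1)}=\va^{(t)}+h_t\vg_t$, where
\[
h_t=\frac{\eta_2}{m_2}\sum_j\phi(\va^{(t)}\cdot\vu_j)\in(0,\eta_2),\qquad
\vg_t=\frac{\sum_j\phi(\va^{(t)}\cdot\vu_j)\,\vu_j}{\sum_j\phi(\va^{(t)}\cdot\vu_j)}\in K,
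\]
and let $H_t=h_0+\dots+h_{t-1}$. If $H_t$ were bounded, then $\va^{(t)}$ would be bounded and $h_t$ would be bounded away from zero, a contradiction. Thus $H_t\to\infty$.

Fix $t$, and put $s_j=\va^{(t)}\cdot\vu_j$ and $\mu=\va^{(t)}\cdot\vv$. By Eq.~\ref{eq:shortest}, every step has a nonnegative inner product with $\vv$, so $\mu\ge\va^{(0)}\cdot\vv$. Since $\vv\in K$, some $s_j$ is at most $\mu$, so $\sum_j\phi(s_j)\ge\phi(\mu)$. Also, $\phi(s)(s-\mu)\le\phi(s)e^{s-\mu}\le e^{-\mu}$ for all real $s$. Therefore
\[
\va^{(t)}\cdot(\vg_t-\vv)=\frac{\sum_j\phi(s_j)(s_j-\mu)}{\sum_j\phi(s_j)}
\le\frac{m_2e^{-\mu}}{\phi(\mu)}=m_2(1+e^{-\mu})\le C,
\]
where $C=m_2(1+e^{-\va^{(0)}\cdot\vv})$ does not depend on $t$.

Now let $\vb_t=\va^{(t)}-H_t\vv$, so that $\vb_{t+1}=\vb_t+h_t(\vg_t-\vv)$. By Eq.~\ref{eq:shortest}, we have $\vb_t\cdot(\vg_t-\vv)\le\va^{(t)}\cdot(\vg_t-\vv)\le C$. Using $\|\vg_t-\vv\|\le2R$ and $h_t\le\eta_2$, we obtain
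\[
\|\vb_{t+1}\|^2\le\|\vb_t\|^2+(2C+4\eta_2R^2)\,h_t.
\]
Summing gives $\|\vb_t\|^2\le\|\va^{(0)}\|^2+(2C+4\eta_2R^2)H_t$. Hence $\vb_t/H_t\to0$. \qed

\section{Proof of Lemma~\ref{lem:loo}}
\label{app:loo}

Let $\vu_0=y\vz(\vx)$ for a fresh sample $(\vx,y)\sim\cD$. Let $\bar\vv$ be the shortest vector in $\bar K=\conv\{\vu_0,\dots,\vu_{m_2}\}$, and write it as a convex combination $\sum_j\lambda_j\vu_j$. Let $\vv_j$ be the shortest vector in $K_j=\conv\{\vu_i:i\ne j\}$. Then $\vv_0=\vv$, and by symmetry each of the $m_2+1$ events $\vv_j\cdot\vu_j\le0$ has probability $\mathbb{E}\,\epsilon$. It suffices to show that at most $2R^2/\gamma^2$ of them can occur together.

Fix $j$ and put $\ve=\lambda_j(\vv_j-\vu_j)$. The point $\bar\vv+\ve$ is obtained from the combination $\bar\vv$ by replacing $\vu_j$ with $\vv_j$, so it lies in $K_j$. The point $\vv_j-\ve=(1-\lambda_j)\vv_j+\lambda_j\vu_j$ lies in $\bar K$. By Eq.~\ref{eq:shortest},
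\[
\vv_j\cdot(\bar\vv+\ve-\vv_j)\ge0,\qquad\bar\vv\cdot(\vv_j-\ve-\bar\vv)\ge0.
\]
Adding these gives $\|\vv_j-\bar\vv\|^2\le(\vv_j-\bar\vv)\cdot\ve$, and so $\|\vv_j-\bar\vv\|\le\|\ve\|\le2R\lambda_j$. If $\vv_j\cdot\vu_j\le0$, then Eq.~\ref{eq:shortest} yields
\[
\gamma^2\le\|\bar\vv\|^2\le\bar\vv\cdot\vu_j\le(\bar\vv-\vv_j)\cdot\vu_j\le2R^2\lambda_j.
\]
Since $\sum_j\lambda_j=1$, this holds for at most $2R^2/\gamma^2$ indices $j$. \qed

\end{document}
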